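# What Feedback-Free Gossip Optimizes on Sparse Random Nearest-Neighbor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed gradient algorithm with row-stochastic gossip matrices minimizes a weighted sum of the agents' costs. The weights form a Perron vector, which on a directed network depends on the whole graph. We determine them for $N$ agents drawn independently from a smooth positive density on the flat torus of dimension $k\ge2$, when each agent either listens to or broadcasts to its $D$ nearest agents. We assume $(\log N)^{C_\star}\le D\le N^{2/(k+2)}$, with $C_\star$ depending only on $k$. With high probability and up to a factor $1+o(1)$, the weight of every agent is proportional to a power of its own range. The exponent is $-(k+2)$ for listening and $k+2$ for broadcasting.

For nonnegative, smooth, strongly convex costs, it follows that the plain algorithm is asymptotically optimal for all such costs exactly when the density is constant. For other densities, each agent can remove the bias asymptotically by rescaling its step size by a power of its range. The proof is a multiscale analysis of a non-reversible walk whose random local drift can exceed its mean drift by a power of $N$.

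## I. INTRODUCTION

A network of $N$ agents seeks to minimize $\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is known only to agent $i$. Each iteration of the adaptation-diffusion algorithm [1], [2] has two stages.

`[Local step]` With a step size $\gamma_n$, a private multiplier $c_i>0$ and a noise $\xi_{n,i}$,
$$\tilde\theta_{n,i}=\theta_{n-1,i}-\gamma_nc_i\big(\nabla f_i(\theta_{n-1,i})+\xi_{n,i}\big).\tag{1}$$

`[Gossip step]` With a row-stochastic matrix $W_n$,
$$\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}.\tag{2}$$

**The unknown weights.** Morral, Bianchi and Fort [1] show that, for $c_i=1$ and i.i.d. matrices, the algorithm seeks critical points of $\sum_iv_if_i$, where $v$ is the left Perron vector of $\overline W=\mathbb E W_1$. They propose the correction $c_i=1/v_i$ and leave open how the agents could obtain these numbers.

General remedies need more communication. Push-sum [4] transmits auxiliary weights and uses out-degrees. The row-stochastic methods of [5]–[7] use identifiers and exchange vectors of dimension $N$. We ask what $v$ is on the nearest-neighbor model of a wireless network [8], and whether an agent can find its own weight locally.

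**Stationary vectors of random digraphs.** The vector $v$ is well understood on rapidly mixing random digraphs [9], [10]. Geometric networks mix slowly, so small imbalances can accumulate over long distances.

The limit generator of nearest-neighbor walks is computed in [11]. The closest work is that of Hashimoto, Sun and Jaakkola [12]. They obtain the limit of $v$ for the listening rule under an equicontinuity hypothesis, at degrees $D\gg N^{2/(k+2)}(\log N)^{k/(k+2)}$. They also report good numerical behavior at logarithmic degree. The related results [13], [14] require polynomial degrees too.

The exponent $2/(k+2)$ has a simple origin. With a range of order $r=(D/N)^{1/k}$, one step of the walk has a mean drift of order $r^2$ and a random drift of order $r/\sqrt D$. Below $N^{2/(k+2)}$ the random part dominates, and the generator is no longer a pointwise approximation of its limit.

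This is the regime of random walks in random environments. Our expansion over scales follows the idea of Bricmont and Kupiainen [15]; see also [16], and [17] for Dirichlet environments. Those works concern translation-invariant laws in dimension at least three. Here the law varies in space, so symmetry does not cancel the drift generated at each scale. Controlling that drift is the main step of our proof.

**Contributions.** For the torus model and the degrees stated in the abstract:

1. We determine every entry of $v$ up to a factor $1+o(1)$, down to polylogarithmic degree and including the plane.
2. For nonnegative, smooth, strongly convex costs, we characterize the densities for which the plain algorithm is asymptotically optimal.
3. For the same costs, we implement the correction of [1], up to a vanishing error, using only each agent's own range.

Section II states the results. Section III reduces the network to a perturbed diffusion, which Section IV analyzes. Concluding remarks and the technical proofs follow.

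*Notations:* $\mathsf B(x,s)$ is a closed ball and $\omega_k$ is the volume of the unit ball. Constants $C,c>0$ depend only on $k$ and the density, except in Appendix A. Exponents of $\log N$ depend only on $k$. A signed kernel $K(x,dy)$ acts on functions by $Kf$ and on measures by $\pi K$. Its density is $K(x,y)$. When $K1=0$, its *drift* is $\operatorname{dr}K(x)=\int(y-x)K(x,dy)$.

## II. DISTRIBUTED OPTIMIZATION ON A RANDOM NETWORK

### A. Framework

**Assumption 1.** The positions $x_1,\dots,x_N$ are i.i.d. on $\mathbb R^k/\mathbb Z^k$, $k\ge2$, with a fixed positive $C^\infty$ density $\rho$.

Let $R(x)$ be the least radius for which $\mathsf B(x,R(x))$ contains $D$ agents. The *range* of agent $i$ is $R_i=R(x_i)$. We consider two protocols, each with an exponent $q$.

- **Listening**, $q=-(k+2)$. At every iteration, agent $i$ averages the $D$ values held in $\mathsf B(x_i,R_i)$, its own included.
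- **Broadcasting** [3], $q=k+2$. At every iteration an agent $j$ is drawn uniformly and independently. Each agent $i$ in $\mathsf B(x_j,R_j)$ takes the value $(1-\beta)\tilde\theta_{n,i}+\beta\tilde\theta_{n,j}$, where $\beta\in(0,1)$. The others keep their temporary values.

The positions stay fixed during a run, and $\overline W$ is the mean gossip matrix given the positions.

**Assumption 2.**

1. Each $f_i$ is nonnegative and strongly convex, with a Lipschitz gradient.
2. Given the past, $\xi_n$ is centered with uniformly bounded second moment. The matrix $W_n$ is independent of $\xi_n$ and of the past.
3. The positive steps satisfy $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

### B. Results

**Theorem 1.** *For every $k\ge2$ there is a constant $C_\star$ with the following property. Let Assumption 1 hold, let $N$ be large enough, and suppose that*
$$(\log N)^{C_\star}\le D\le N^{2/(k+2)}.$$
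*For either protocol, with probability at least $1-e^{-(\log N)^2}$, the matrix $\overline W$ is irreducible and its Perron probability vector satisfies*
$$\max_i\left|\frac{v_i}{R_i^{\,q}/\sum_jR_j^{\,q}}-1\right|\le\delta_D:=D^{-1/(2k+3)}.\tag{3}$$
*The same bound holds with every $R_i$ replaced by $\rho(x_i)^{-1/k}$.*

The link with optimization is the following variant of [1, Theorem 1]. Appendix A proves it directly, so that the contraction and stability hypotheses of [1] need not be checked.

**Lemma 1.** *Let Assumption 2 hold and let $\overline W$ be irreducible. For either protocol, every $\theta_{n,i}$ converges almost surely to the minimizer $\theta_\infty$ of $\sum_iv_ic_if_i$.*

### C. When the Plain Algorithm Succeeds

Take $c_i=1$, under Assumption 2 and the hypotheses of Theorem 1.

***Scenario 1.*** *The density is constant.* Then $|Nv_i-1|\le\delta_D$ for all $i$. Since the costs are nonnegative,
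$$\sum_if_i(\theta_\infty)\le\frac{1+\delta_D}{1-\delta_D}\,\min_\theta\sum_if_i(\theta).\tag{4}$$

***Scenario 2.*** *The density is not constant.* Take $f_i(\theta)=\frac12(\theta-\rho(x_i))^2$. As $N\to\infty$, the minimizer of $\sum_if_i$ tends in probability to $\int\rho^2$, whereas
$$\theta_\infty\longrightarrow\int\rho^{2-q/k}\Big/\int\rho^{1-q/k}.$$
The limits differ because $\rho^{-q/k}$ is a strictly monotone function of $\rho$. The ratio of the attained cost to the optimal cost therefore stays away from one.

### D. Step Sizes Computed from the Range

Theorem 1 and Lemma 1 immediately give the following correction.

**Corollary 1.** *Set $c_i=R_i^{-q}$. On the event of Theorem 1, the algorithm converges almost surely and satisfies (4), for every problem satisfying Assumption 2.*

The costs may be chosen after the network is drawn. Agent $i$ needs only $R_i$ and $k$ to compute $c_i$.

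## III. REDUCTION TO A PERTURBED DIFFUSION

Set
$$\Lambda=\log N,\quad r=(D/N)^{1/k},\quad\tau=r^2,\quad b=\Lambda^2/\sqrt D,\quad\varepsilon=b^{1/(k+1)},\quad\ell_t=\Lambda^3\sqrt t.$$
The upper bound on $D$ gives $r\le b$. Increasing $C_\star$ makes $\varepsilon$ smaller than any prescribed negative power of $\Lambda$.

A quantity is *negligible* if it is $O(e^{-c\Lambda^3})$. It stays negligible after multiplication by $N^{O(\Lambda)}$. An event is *overwhelming* if its complement has negligible probability.

We replace the sample by a Poisson process $\mathcal X$ of intensity $N\rho$. This is enough, since $\mathbb P(|\mathcal X|=N)\ge cN^{-1/2}$. All objects are lifted periodically to $\mathbb R^k$. Ranges are capped at $1/4$, which has no effect on the overwhelming events used below.

Let $\chi(x,z)$ be the indicator of $|x-z|\le R(x)$ for listening, and of $|x-z|\le R(z)$ for broadcasting. For every $x\in\mathbb R^k$, define
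$$Pf(x)=f(x)+\frac1D\sum_{z\in\mathcal X}\chi(x,z)\big(f(z)-f(x)\big).$$
If $v$ is any stationary probability vector of $\overline W$, then $\pi=\sum_iv_i\delta_{x_i}$ satisfies $\pi P=\pi$.

Put $\alpha=2$ for listening and $\alpha=-4/k$ for broadcasting, and define
$$\sigma=(\omega_k\rho)^{-1/k},\qquad\kappa=\frac{\sigma^2}{2(k+2)},\qquad h=\alpha\nabla\log\rho,\qquad H_t=e^{t(\Delta+h\cdot\nabla)}.$$
The invariant density of $H_t$ is proportional to $\rho^\alpha$.

The *model frozen at $x_0$* is the same construction with $\rho$ replaced by the constant $\rho(x_0)$. Its objects carry a superscript $\circ$. In particular $H_t^\circ=e^{t\Delta}$. Its law is invariant under every point reflection.

For a constant $c_0>0$ fixed in Appendix B, write
$$g_t^\lambda(x,y)=t^{-k/2}\exp\big(-\lambda c_0|x-y|/\sqrt t\big).$$
For $t\le1$ and $0\le l\le k$,
$$|\nabla_x^lH_t|\le Ct^{-l/2}g_t^3,\qquad|\nabla_x^l(H_t-H_t^\circ)|\le Ct^{(1-l)/2}g_t^3.\tag{5}$$
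The first inequality follows from the Gaussian bounds on derivatives of fundamental solutions with smooth periodic coefficients [18, Ch. 9]. For the second, insert these bounds in
$$H_t-H_t^\circ=\int_0^tH_u^\circ(h\cdot\nabla H_{t-u})\,du$$
and place the derivatives on the factor with the longer time.

**Proposition 1.** *There are an overwhelming event $\Omega_\tau$ and, on it, a signed kernel $Q=H_\tau+F_\tau$ with $Q1=1$, such that:*

1. *$|F_\tau|\le Cb\,g_\tau^2$.*
2. *If two configurations in $\Omega_\tau$ agree on $\mathsf B(a,\ell_\tau/2)$, their rows $F_\tau(a,\cdot)$ differ by a negligible multiple of $g_\tau^1$. If the second configuration instead belongs to $\Omega_\tau^\circ$, for the model frozen at $x_0$, then*
$$|F_\tau-F_\tau^\circ|(a,\cdot)\le C(|a-x_0|+\ell_\tau)\,g_\tau^1(a,\cdot).$$
3. *$|\operatorname{dr}\mathbb E[F_\tau\mathbf 1_{\Omega_\tau}]|\le\Lambda^C\varepsilon\tau$.*
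4. *Each stationary probability vector $v$ determines a bounded periodic signed density $\nu$ with $\nu Q=\nu$. If $\nu$ is proportional to $\rho^\alpha(1+O(\varepsilon_1))$, where $\varepsilon\le\varepsilon_1=o(1)$, then $v_i$ is proportional to $\rho(x_i)^{-q/k}(1+O(\varepsilon_1))$.*

*On $\Omega_\tau$ we also have $R(x)=r\sigma(x)(1+O(b))$ for all $x$. In a frozen model, the construction commutes with point reflections.*

The proof is in Appendix B.

## IV. MULTISCALE ANALYSIS

### A. Expansion and Localization

A *scale* is a number of the form $2^n\tau$, $n\ge0$. For a scale $t$, define
$$B_t=Q^{t/\tau}-H_t,\qquad F_{2t}=B_t^2.$$
These kernels annihilate constants. Iterating $B_{2t}=H_tB_t+B_tH_t+F_{2t}$ gives
$$B_t=\sum_{\text{scales }s\le t}\ \sum_{\substack{i,j\ge0\\i+j+1=t/s}}H_{is}F_sH_{js}.\tag{6}$$

Let $\Omega_t$ be the part of $\Omega_\tau$ on which
$$|B_u|\le\Lambda^{C_1}\varepsilon\,g_u^1\quad\text{for every scale }u<t,\tag{7}$$
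with $C_1$ given by Proposition 2 below. Since $1.4<\sqrt2$, the composition of $g_u^1$ with itself is at most $Cg_{2u}^{1.4}$. For large $C_\star$ we therefore have, on $\Omega_s$,
$$|F_s|\le\varepsilon\,g_s^{1.4}.\tag{8}$$

**Lemma 2.** *If two configurations in $\Omega_s$ agree on $\mathsf B(a,\ell_s)$, their rows $F_s(a,\cdot)$ differ by a uniformly negligible amount.*

*Proof.* Proposition 1 covers $s=\tau$. For $s>\tau$, expand $F_s=(Q^{s/(2\tau)}-H_{s/2})^2$ and change one factor $Q$ at a time. Each power of $Q$ on either side of the changed factor is a product of $O(\Lambda)$ kernels $H_u+B_u$ with $u<s$. Its rows thus have total variation at most $N^C$, even with the weight $e^{c_0|x-y|/\sqrt s}$.

If the changed factor starts within $\ell_s/2$ of $a$, Proposition 1 makes the term negligible. Otherwise the weight does. ∎

Let $\hat F_s(a,\cdot)$ be the conditional expectation of $F_s(a,\cdot)$ given $\Omega_s$ and the points in $\mathsf B(a,\ell_s)$. Set it to zero when the conditional probability of $\Omega_s$ vanishes. This row depends only on that ball, has mass zero and always satisfies (8). By Lemma 2, it differs negligibly from $F_s(a,\cdot)$ on $\Omega_s$.

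Define $\hat B_t$ by (6) with $\hat F_s$ in place of $F_s$. Then $\hat B_t-B_t$ is negligible on $\Omega_t$, and $|\hat B_t|\le N^C$ always.

### B. Size and Drift of the Perturbation

Let $t_\star=\Lambda^{-C_0}$ and $\mu=\varepsilon/\sqrt{t_\star}$, where $C_0\ge8$. We choose $C_0$ after the exponents appearing in the next two propositions, and $C_\star$ last. In particular we arrange that $\mu\le1$.

The induction hypothesis at scale $t$ is
$$\Omega_t\text{ is overwhelming, and }|\operatorname{dr}\mathbb E\hat F_s|\le\mu s\text{ for all scales }s\le t.\tag{$I_t$}$$

**Proposition 2.** *There is an exponent $C_1$, independent of $C_0$, such that $(I_t)$ and $t\le t_\star$ imply $\mathbb P(\Omega_t\setminus\Omega_{2t})\le e^{-c\Lambda^4}$.*

In a frozen model, every mean drift vanishes by reflection symmetry. Proposition 2 alone then shows that $\Omega_{2t}^\circ$ is overwhelming for all $t\le t_\star$, uniformly in $x_0$. A variable density requires the following estimate as well.

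**Proposition 3.** *If $(I_t)$ holds and $t\le t_\star$, then $|\operatorname{dr}\mathbb E\hat F_{2t}|\le\Lambda^C\varepsilon t$, with an exponent independent of $C_0$.*

These propositions are proved in Appendices C and D.

### C. Proof of Theorem 1

For large $C_0$, Proposition 1 gives $(I_\tau)$, and Propositions 2 and 3 give $(I_t)\Rightarrow(I_{2t})$. There are $O(\Lambda)$ scales, and their failure probabilities add. Hence, for the largest scale $t\le t_\star$, the bound $|B_t|\le\Lambda^{C_1}\varepsilon g_t^1$ holds with overwhelming probability.

Take any stationary probability vector $v$ and its density $\nu$. Then $\nu=\nu H_t+\nu B_t$. On the torus, densities $f$ of mass zero satisfy $\|fH_u\|_\infty\le Ce^{-u/C}\|f\|_\infty$, by (5) and Doeblin's condition at time one. Choose the scalar $\lambda$ so that $\nu-\lambda\rho^\alpha$ has mass zero. Then
$$\|\nu-\lambda\rho^\alpha\|_\infty=\Big\|\sum_{j\ge0}\nu B_tH_{jt}\Big\|_\infty\le C\Lambda^{C_0+C_1}\varepsilon\,\|\nu\|_\infty.$$

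Item 4 of Proposition 1 applies with $\varepsilon_1=\Lambda^{C_0+C_1}\varepsilon$, which is $o(\delta_D)$ for large $C_\star$. Normalizing $v$ gives both forms of (3). Every stationary probability vector is thus strictly positive, so $\overline W$ is irreducible. ∎

## V. CONCLUDING REMARKS

1. **Approximate balance does not ensure success.** For listening, all column sums of $W_n$ are $1+o(1)$. A nonconstant density still produces a bias of order one.
2. **The direction of selection reverses the bias.** In the plane, an agent's weight is asymptotically proportional to $\rho^2$ under listening and to $\rho^{-2}$ under broadcasting.
3. **Some cases are not covered.** We do not treat boundaries, dimension one, or $D>N^{2/(k+2)}$. We have not optimized $C_\star$. For comparison, connectivity of uniform points in a square already requires a degree of order $\log N$ [8].

## APPENDIX A: PROOF OF LEMMA 1

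Write $|e|_v^2=\sum_iv_i|e_i|^2$, and let $e_\perp$ be the component of $e$ orthogonal to consensus for this norm. Stationarity of $v$ gives
$$|e|_v^2-\mathbb E|W_1e|_v^2=\tfrac12\sum_{i,j,l}v_i\,\mathbb E[W_1(i,j)W_1(i,l)]\,|e_j-e_l|^2\ge c|e_\perp|_v^2.$$
The inequality holds because $W_1$ has a positive diagonal and $\overline W$ is irreducible.

Let $e_{n,i}=\theta_{n,i}-\theta_\infty$. Strong convexity and $\sum_iv_ic_i\nabla f_i(\theta_\infty)=0$ show that the conditional expectation of $|e_n|_v^2$ is at most
$$(1-c\gamma_n+C\gamma_n^2)|e_{n-1}|_v^2+C\gamma_n|e_{n-1,\perp}|_v-c|e_{n-1,\perp}|_v^2+C\gamma_n^2.$$
The two middle terms sum to at most $C\gamma_n^2$. By the Robbins–Siegmund theorem [20], $|e_n|_v$ converges and $\sum_n\gamma_n|e_{n-1}|_v^2<\infty$ almost surely. The limit is therefore zero. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

We use two facts about Poisson processes. The first is the Mecke formula [19]:
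$$\mathbb E\sum_{z\in\mathcal X}\varphi(z,\mathcal X)=N\int\mathbb E\varphi(z,\mathcal X\cup\{z\})\,\rho(z)\,dz.$$
The second is that the true and frozen processes can be coupled to agree on a set $U$, except with probability at most
$$\Big(N\int_U\big(\sqrt\rho-\sqrt{\rho(x_0)}\big)^2\Big)^{1/2}.\tag{9}$$
Indeed, if $w$ denotes (9), their Hellinger affinity on $U$ is $e^{-w^2/2}$.

### A. Deterministic Kernels

First treat $\sigma$ as a constant in a compact subset of $(0,\infty)$. Let $A^\sigma$ be averaging over a ball of radius $r\sigma$, and consider the Fourier multiplier
$$\mathsf n(\xi)=\frac{1-\widehat{A^\sigma}(\xi)}{1-e^{-\tau\xi\cdot\xi}}.$$
Its numerator and denominator are entire functions of $\tau\xi\cdot\xi$. Each has a simple zero at the origin and no zero on $(0,\infty)$, and $\mathsf n(0)=\kappa$. Moreover, $\widehat{A^\sigma}(\xi)=O(|r\xi|^{-1})$ when $r|\operatorname{Im}\xi|$ is bounded. For a small $c_0$, both $\mathsf n$ and $1/\mathsf n$ are therefore bounded and holomorphic on $r|\operatorname{Im}\xi|\le4c_0$, as are their $\sigma$-derivatives.

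Let $S^\sigma$ and $M^\sigma$ have multipliers $\mathsf n\,e^{-\tau\xi\cdot\xi}$ and $1/\mathsf n$. Then
$$S^\sigma(I-H_\tau^\circ)=(I-A^\sigma)H_\tau^\circ,\qquad(I-A^\sigma+S^\sigma)M^\sigma=I,\qquad M^\sigma1=1/\kappa.\tag{10}$$
Shifting the Fourier contour shows that $S^\sigma$ and $\partial_\sigma S^\sigma$ have densities $O(g_\tau^3)$. Also,
$$M^\sigma=(I-H_\tau^\circ)\sum_{j<k+3}(A^\sigma)^j+(A^\sigma)^{k+3}M^\sigma.$$
The same contour shift applies to the last term and to its first derivatives in space and in $\sigma$. Thus the densities of $A^\sigma$ and $M^\sigma-I$ are bounded in $L^1(e^{3c_0|u|/r}du)$. They change by $O(w)$ in this space under a translation of length $wr$, $w\le1$, or a change of $\sigma$ by $w$.

Define $A,S,M$ by using $\sigma(x)$ in row $x$. We use the submultiplicative norm
$$\|K\|=\sup_x\int e^{2c_0|x-y|/r}|K|(x,dy).$$
Since $\sigma$ is Lipschitz, $\|(I-A+S)M-I\|\le Cr$.

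### B. Construction of $Q$

Fix a large constant $C$. Let $\Omega_\tau$ be the event that
$$\Big||\mathcal X\cap U|-N\int_U\rho\Big|\le bD$$
whenever $U$ is the intersection of an axis-parallel box with a ball of radius at most $Cr$. These sets can be sandwiched between members of a family of polynomial size, with mean counts differing by at most one. Bernstein's inequality shows that $\Omega_\tau$ is overwhelming. On this event, $R(x)=r\sigma(x)(1+O(b))$.

Let $\zeta$ equal one on $[0,1]$, vanish on $[1+b,\infty)$, and be affine in between. Set
$$P^\flat(x,\cdot)=\frac1D\sum_{z\in\mathcal X}\zeta\Big(\frac{|x-z|}{r\sigma(x)}\Big)\delta_z,\qquad\Xi=P^\flat-A.$$
A shell of relative width $O(b)$ contains $O(bD)$ points. Hence $\|P-P^\flat\|\le Cb$. For the same reason, a row of $P^\flat$ is Lipschitz in total variation with respect to $x/r$ and to $\sigma$, with a bounded constant.

For smooth $f$,
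$$|\Xi f(x)|\le Cb\max_{l\le k}\ \sup_{\mathsf B(x,Cr)}r^l|\nabla^lf|.\tag{11}$$
To see this, cut off $f$ at scale $r$ and write it as an integral of orthant indicators against its mixed derivative $\partial_1\cdots\partial_k$.

Now let $K$ be $M-I$ or $\Xi$. Mollifying $K$ in its first variable at scale $\varepsilon r$ changes it by $O(\varepsilon)$ in norm. Applying (11) to the mollified kernel yields
$$\|\Xi K\|\le C(\varepsilon+b\varepsilon^{-k})\le C\varepsilon.$$

Put $L=I-P+S$. The preceding bounds give $LM=I-\Xi+O(\varepsilon)$, and then $LM(I+\Xi)=I-Z$ with $\|Z\|\le C\varepsilon$. Therefore
$$V=M(I+\Xi)(I-Z)^{-1}=M(I+\Xi)+V'$$
satisfies $LV=I$ and $\|V'\|\le C\varepsilon$. Define
$$G=S-LH_\tau=S(I-H_\tau)-(I-P)H_\tau,\qquad F_\tau=VG.$$
Since $G1=0$, we have $Q1=1$.

*Item 1.* By (10), applied row by row, $G$ vanishes when $H_\tau$ and $P$ are replaced by $H_\tau^\circ$ and $A$. Thus (5) and (11) give $|G|\le Cb\,g_\tau^2$. The same bound holds for $VG$.

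*Item 2.* In the first comparison, the rows of $P,P^\flat,A,S,M$ coincide on $\mathsf B(a,\ell_\tau/3)$. In the frozen comparison they differ there by $O(|a-x_0|+\ell_\tau)$, and $|H_\tau-H_\tau^\circ|\le Cr\,g_\tau^3$. Change one factor at a time in $VG$, using the resolvent identity for $(I-Z)^{-1}$. Rows outside that ball contribute $O(e^{-c_0\ell_\tau/(3r)})g_\tau^1$. This proves item 2. The same argument bounds the difference of the rows of $V'$.

### C. The Mean Drift

Let $\mathsf d=\operatorname{dr}(P-I)$. On $\Omega_\tau$ we have $|\mathsf d|\le Crb$. We claim that
$$\mathbb E\mathsf d(x)=\tau\kappa(x)h(x)+O(b\tau),\tag{12}$$
and that this remains true when an agent is added at $x$.

By the Mecke formula, either expectation equals
$$\frac ND\,\mathbb E\int_{|z-x|\le1/4}(z-x)\rho(z)\,\mathbf 1\Big\{N\int_{U_z}\rho<\Gamma\Big\}dz.$$
Here $\Gamma$ is a Gamma variable of shape $D$ or $D-1$. The ball $U_z$ has radius $|z-x|$, and is centered at $x$ for listening and at $z$ for broadcasting.

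Define $u$ by $N\rho(x)\omega_ku^k=\Gamma$. With overwhelming probability, $u=r\sigma(x)(1+O(b))$. In a unit direction $e$, the region of integration extends to distance
$$u+O(r^3)\ \text{ (listening)},\qquad u-\frac{u^2}k\,e\cdot\nabla\log\rho(x)+O(r^3)\ \text{ (broadcasting)}.$$
Up to the factor $\Gamma/D$ and an error $O(r^3)$, the variation of $\rho(z)$ contributes $u^2\nabla\log\rho/(k+2)$. For broadcasting, the displaced boundary adds $-u^2\nabla\log\rho/k$. This proves (12) with the stated values of $\alpha$.

Applying the Mecke formula again gives $\mathbb EP^\flat\mathsf d=\tau\kappa h+O(b\tau)$. Hence $\mathbb E\,\Xi\mathsf d=O(b\tau)$.

Since $\operatorname{dr}(H_\tau-I)=\tau h+O(\tau^2)$ and $S1=\kappa$, we have $\operatorname{dr}G=\mathsf d-\tau\kappa h+O(r^3)$. Consequently,
$$\operatorname{dr}F_\tau=M(\mathsf d+\Xi\mathsf d-\tau\kappa h)+V'\mathsf d+O(\varepsilon\tau).$$
The first term has expectation $O(b\tau)$. Its second moment is polynomial in $N$, so restricting it to $\Omega_\tau$ has a negligible effect.

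The term $V'\mathsf d(x)$ is bounded by $C\varepsilon rb$. In the model frozen at $x$, its expectation on $\Omega_\tau^\circ$ vanishes by symmetry. By (9), the two processes can be made to agree on $\mathsf B(x,\ell_\tau)$ except with probability $\Lambda^Cr\sqrt D$. When they agree and both events $\Omega_\tau,\Omega_\tau^\circ$ hold, the two values differ by $O(\ell_\tau rb)$. Its expectation on $\Omega_\tau$ is thus at most
$$\Lambda^C(\varepsilon b\sqrt D+b)\tau\le\Lambda^{C'}\varepsilon\tau$$
in norm. This proves item 3.

### D. Recovering the Weights

Set $\nu=\pi S=\pi L$. Then $\nu Q=\pi LH_\tau+\pi G=\nu$, and $\pi=\nu V$.

The balance equation at agent $i$ reads
$$Dv_i(1+O(b))=\int\chi(y,x_i)\,\pi(dy).$$
Sandwich $\chi(\cdot,x_i)$ between two smooth functions $\varphi_\pm$ with values in $[0,1]$. Choose them to equal the indicator of $\mathsf B(x_i,r\sigma(x_i))$ outside a shell of relative width $\varepsilon$, with $l$-th derivatives $O((\varepsilon r)^{-l})$. By (11), $|\Xi\varphi_\pm|\le C\varepsilon$. It follows that
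$$V\varphi_\pm(y)=M^{\sigma(x_i)}\varphi_\pm(y)+O\big(\varepsilon e^{-c_0|y-x_i|/r}\big).$$
If $\nu=\lambda\rho^\alpha(1+O(\varepsilon_1))$, integration and (10) give
$$\pi\varphi_\pm=\lambda\,\frac{\rho(x_i)^\alpha}{\kappa(x_i)}\,\omega_k\big(r\sigma(x_i)\big)^k\,(1+O(\varepsilon_1)).$$
Since $\pi\ge0$, the weight $v_i$ is proportional to $\rho(x_i)^{\alpha+2/k-1}(1+O(\varepsilon_1))$. For both protocols, $\alpha+2/k-1=-q/k$. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

Fix a term $(s,i,j)$ of $\hat B_t(x,y)$ and put $\Phi(a)=\hat F_sH_{js}(a,y)$. Then
$$|\Phi(a)|\le\frac{C\varepsilon}{\sqrt{j+1}}\,g_{(j+1)s}^{1.2}(a,y),\qquad|\mathbb E\Phi(a)|\le C\Big(\frac\varepsilon{j+1}+\frac{\mu\sqrt s}{\sqrt{j+1}}\Big)g_{(j+1)s}^{1.2}(a,y).\tag{13}$$
For $j=0$ this follows from (8). For $j\ge1$, expand $H_{js}(\cdot,y)$ around $a$ and use (5). The constant term disappears because $\hat F_s1=0$, which gives the first bound. For the second, $(I_t)$ controls the linear term and (8) controls the quadratic remainder.

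One of the times $is$ and $(j+1)s$ is at least $t/2$. The triangle inequality in the exponentials therefore gives
$$H_{is}(x,da)\,g_{(j+1)s}^{1.2}(a,y)\le Cg_t^{1.1}(x,y)\,\varpi(da).$$
Here $\varpi$ is an exponential profile at the shorter time, or a Dirac mass if $i=0$. It has bounded mass, and gives mass at most $C\Lambda^{3k}(1+\min(i,j))^{-k/2}$ to any cube of side $\ell_s$.

*The mean.* Summing (13) over $j$ and $s$, and using $\mu\sqrt t\le\varepsilon$,
$$|\mathbb E\hat B_t|\le C\Lambda(\varepsilon\Lambda+\mu\sqrt t)\,g_t^{1.1}\le C\Lambda^2\varepsilon\,g_t^{1.1}.$$

*The fluctuations.* Partition space into cubes $\mathsf c$ of side $\ell_s$, and set
$$U_{\mathsf c}=\int_{\mathsf c}H_{is}(x,da)\big(\Phi(a)-\mathbb E\Phi(a)\big).$$
Cubes farther than $\ell_t$ from $x$ contribute negligibly. The others lie in a region of diameter $o(1)$, and their variables split into a bounded number of independent families. Moreover,
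$$\Big(\sum_{\mathsf c}\|U_{\mathsf c}\|_\infty^2\Big)^{1/2}\le\frac{\Lambda^C\varepsilon\,g_t^{1.1}(x,y)}{(j+1)^{1/2}(1+\min(i,j))^{k/4}}.\tag{14}$$
By Hoeffding's inequality, $|\sum U_{\mathsf c}|$ exceeds $\Lambda^2$ times this bound with probability at most $e^{-c\Lambda^4}$. Since $k\ge2$,
$$\sum_{i+j+1=t/s}(j+1)^{-1/2}(1+\min(i,j))^{-k/4}\le C\Lambda.\tag{15}$$

Terms with $i=0$ or $j=0$ satisfy the required bound deterministically, by (13). The other terms are Lipschitz in $(x,y)$ with constant $N^C$. A net of size $e^{O(\Lambda^2)}$ thus makes the estimate uniform on $|x-y|\le\Lambda^2\sqrt t$. In that region, negligible errors are smaller than $\varepsilon g_t^1$. Summing over the $O(\Lambda)$ scales gives $|B_t|\le\Lambda^{C_1}\varepsilon g_t^1$ there, on $\Omega_t$ outside an event of probability $e^{-c\Lambda^4}$.

For $|x-y|>\Lambda^2\sqrt t$, the first bound of (13), applied to $F_s$ itself, gives $|B_t|\le N^C\varepsilon g_t^{1.1}\le\varepsilon g_t^1$. ∎

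## APPENDIX D: PROOF OF PROPOSITION 3

Fix $x_0$. We compare mixed moments in the true model and in the model frozen at $x_0$. By Proposition 2, both $\Omega_{2t}$ and $\Omega_{2t}^\circ$ are overwhelming.

### A. The Variables to Be Compared

For a scale $s\le2t$, let $d_s=2\sum_{s\le u\le t}\ell_u$, the sum being over scales. Thus $d_{2t}=0$ and $d_s\le C\ell_t$. Put $\vartheta=\Lambda^{-k-3}$ and $m=\lceil2\Lambda\rceil$.

- An *elementary variable* of scale $s$ is $Y=\varepsilon^{-1}s^{k/2}\hat F_s(a,a')$, with $|a-x_0|\le d_s$. By (8), $|Y|\le1$.
- An *atom* $Z_{\mathsf c}$ is an integral of centered elementary variables $Y-\mathbb EY$ against a deterministic signed measure of total variation at most one. The points $a$ must lie in one cube $\mathsf c$ of side $\ell_s$.
- A *block sum* of scale $s$ is $T=\sum_{\mathsf c}w_{\mathsf c}Z_{\mathsf c}$, with deterministic weights such that $\sum w_{\mathsf c}^2\le\vartheta^2$.

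The frozen version of a variable uses the same points, measures and weights, and is centered in the frozen model. The *discrepancy* of a product is the absolute difference between its true and frozen expectations.

In both models, $|T|\le1/2$ with overwhelming probability by Hoeffding's inequality, and $|T|\le N^C$ always. Exceptional events therefore contribute negligibly to products of at most $2m$ factors.

For a suitable exponent $C_2$, set $\eta=\Lambda^{C_2}\sqrt t/\varepsilon$. We prove the following statements by induction on the scale.

- $(a_s)$, for $s\le2t$: a product of at most $m$ factors has discrepancy at most $\eta$ if each factor is an elementary variable of scale $s$ or a block sum of smaller scale.
- $(b_s)$, for $s\le t$: a product of at most $2m$ block sums of scales at most $s$ has discrepancy at most $\eta$.

### B. The First Scale

Elementary variables of scale $\tau$ are bounded by $Cb/\varepsilon$. By (9), the two processes can be made to agree on the relevant balls, at most $m$ in number, except with probability $\Lambda^C\sqrt{Dt}$. When they agree, item 2 of Proposition 1 shows that each factor differs from its frozen version by $O(\ell_t/\varepsilon)$, outside a negligible event. The discrepancy is at most
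$$C\frac b\varepsilon\,\Lambda^C\sqrt{Dt}+\frac{Cm\ell_t}\varepsilon.$$
Since $b\sqrt D=\Lambda^2$, this proves $(a_\tau)$ for large $C_2$.

### C. From $(a_s)$ to $(b_s)$

If there are more than $m$ factors, both expectations are $O(2^{-m})=o(\eta)$. If there are at most $m$ and none has scale $s$, then $(a_s)$ applies directly.

Otherwise, suppose that $n\ge1$ factors have scale $s$, and call the others *old*. Expand the $n$ factors over cubes $\mathsf c_1,\dots,\mathsf c_n$. Join two indices when their cubes are within $C\ell_s$, for a large fixed $C$. The connected components are called clusters.

Consider a singleton cluster with cube $\mathsf c$. For an old sum $T$, let $T^{\mathsf c}$ consist of its terms whose cubes are within $2\ell_s$ of $\mathsf c$. Then $T^{\mathsf c}$ is $\omega_T(\mathsf c)$ times a block sum, where
$$\sum_{\mathsf c}\omega_T(\mathsf c)^2\le C.$$
If every old factor is replaced by $T-T^{\mathsf c}$, the product has expectation zero in both models. Indeed, the centered atom at $\mathsf c$ is then independent of all other factors.

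Subtract this product and telescope. We obtain at most $m$ terms. In each, one old factor has become $T^{\mathsf c}$, and the others remain block sums. Repeat for every singleton cluster. By the choice of $C$, a factor already restricted to one singleton has no terms near another.

Each resulting term carries one coefficient $\omega_T(\mathsf c)$ per singleton. Remove these coefficients and the weights, and expand the centerings in its $n$ atoms. This produces $2^n$ terms, each an average of products of at most $n+1$ expectations covered by $(a_s)$. The discrepancy is therefore at most $C^n\eta$.

It remains to sum the coefficients.

- There are at most $n^n$ partitions into clusters.
- A cluster of size $l\ge2$ has at most $(Cl)^{kl}$ relative placements. For each, Cauchy–Schwarz bounds the sum of absolute weight products over translations by $\vartheta^l$.
- A singleton contributes at most $\sum_T\sum_{\mathsf c}|w_{\mathsf c}|\omega_T(\mathsf c)\le Cm\vartheta$.

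The total discrepancy is at most $(Cm^{k+1}\vartheta)^n\eta\le\eta$. This proves $(b_s)$.

### D. From Scale $u$ to Scale $2u$

Suppose that $(a_s)$ and $(b_s)$ hold for all $s\le u$, where $u\le t$. For $|x-x_0|\le d_{2u}+\ell_u$ and any $y$, put
$$X(x,y)=\frac{u^{k/2}\hat B_u(x,y)}{\Lambda^{C_3}\varepsilon}.$$
We claim that, for large $C_3$, there are block sums $T_l$ of scales at most $u$ and deterministic coefficients with $|\lambda_0|+\sum_l|\lambda_l|\le1$ such that
$$X=\lambda_0+\sum_l\lambda_lT_l+\text{negligible},\qquad X^\circ=\lambda_0+\sum_l\lambda_lT_l^\circ+O(\eta),\tag{16}$$
the second identity holding with overwhelming probability.

Take $\lambda_0=\mathbb EX$. Write each fluctuation term of Appendix C as an integral of $(\hat F_s-\mathbb E\hat F_s)(a,a')$. When $j\ge1$, use the coefficient
$$H_{is}(x,da)\big(H_{js}(a',y)-H_{js}(a,y)\big)\,da'.$$
Restrict the integral to $|a-x|\le\ell_u$, $|a-a'|\le\ell_s$ and $|a-y|\le2\ell_{(j+1)s}$, at negligible cost. Then $|a-x_0|\le d_s$, so each term is a multiple of a block sum. The computation of (14) bounds this multiple, since replacing the exponential factors by these cutoffs costs only a power of $\Lambda$. Summing with (15) proves the first identity.

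Two differences must be bounded for the second identity.

First, replacing $H^\circ$ by $H$ in the expansion of $X^\circ$ changes it by $O(\sqrt u)$ with overwhelming probability. This is the mean and fluctuation calculation of Appendix C, with the second bound of (5) applied to one factor.

Second, the kernel $\mathbb E\hat F_s-\mathbb E\hat F_s^\circ$ has mass zero and drift at most $\mu s$. By $(a_s)$, its density is at most $\varepsilon\eta s^{-k/2}$ on the relevant rows, and by (8) it is negligible beyond distance $\ell_s$. The Taylor expansion used for (13) bounds its total contribution to $X-X^\circ$ by $O(\eta+\mu\sqrt u/\varepsilon)$. This is $O(\eta)$ because $\mu\le1$. Thus (16) holds.

Now $F_{2u}=B_u^2$. Outside a negligible event and up to a negligible error, an elementary variable of scale $2u$ is therefore a constant of size at most $\Lambda^C\varepsilon$ times the average of
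$$X(a,y)X(y,a'),\qquad y\in\mathsf B(a,\ell_u).$$
The constant is the same in both models. For large $C_3$, both $|X|$ and $|X^\circ|$ are at most one with overwhelming probability.

Consider a product in $(a_{2u})$ with at least one elementary factor, and substitute (16). Its main part is at most $\Lambda^C\varepsilon$ times a signed average of products of at most $2m$ block sums, to which $(b_u)$ applies. The errors in (16) are handled one factor at a time. Hence
$$\text{discrepancy}\le\Lambda^C\varepsilon(1+Cm)\eta\le\Lambda^{C'}\varepsilon\eta.\tag{17}$$
For large $C_\star$ this is at most $\eta$. Products without an elementary factor are covered by $(b_u)$. This proves $(a_{2u})$ and completes the induction.

### E. Conclusion

Apply (17) to a single elementary variable of scale $2t$. For all $y$,
$$\big|\mathbb E\hat F_{2t}(x_0,y)-\mathbb E\hat F_{2t}^\circ(x_0,y)\big|\le\Lambda^C\varepsilon^2\eta\,t^{-k/2}.$$
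Multiply by $|y-x_0|$ and integrate over $\mathsf B(x_0,\ell_{2t})$. The exterior is negligible by (8), and the frozen mean drift is zero. We obtain
$$|\operatorname{dr}\mathbb E\hat F_{2t}(x_0)|\le\Lambda^C\varepsilon^2\eta\sqrt t\le\Lambda^{C'}\varepsilon t.$$
None of the exponents depends on $C_0$. ∎
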